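\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}

\title{Recovering Clean Labels with Information Divergence Relaxation:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Birrell and Ebrahimi that minimizing the expected loss over a suitable $f$-divergence neighborhood of a distribution with noisy labels recovers the clean labels exactly. After a tangent line is subtracted from $f$, one pointwise inequality shows that an optimal classifier agrees with the noisy labels at least as often as the clean classifier does. This forces the two classifiers to coincide. The argument uses neither compactness nor duality, and it does not require the infimum over distributions to be attained. With no additional steps, it also removes three hypotheses of the original theorem: the constant noise rate, the topological conditions, and the growth condition on $f$.
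\end{abstract}

\section{Introduction}
A flexible classifier trained on corrupted labels tends to fit the corruption. One remedy is to let the learner reweight the data in its own favor, subject to a penalty or a budget, so that mislabeled samples can be discarded \cite{Chen,JiangXie}. The \texttt{ANTIDOTE} method of Birrell and Ebrahimi \cite{BE} measures this budget by an $f$-divergence. Their main theorem \cite[Theorem 3.1]{BE} says that, at the population level and with a budget matched to the noise rate, every optimal classifier outputs the clean labels with full confidence.

The original proof constructs an optimal reweighted distribution by a compactness argument and then determines its structure. We show that both stages can be skipped. It is enough to bound one number, the probability that the loss is nonzero.

\subsection{Recovering Clean Labels via Relaxation}
Let $P_T$ be the distribution of the samples and their noisy labels, let $r$ be the probability that a label is wrong, and let $\cL_\theta\geq 0$ be the loss of the classifier with parameter $\theta$. The relaxed problem of \cite{BE} is to minimize
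\begin{align}\label{eq:R}
R(\theta)\coloneqq\inf_{Q:\,D_f(Q\|P_T)\leq\delta}E_Q[\cL_\theta]\,,
\qquad
\delta\coloneqq rf(0)+(1-r)f\!\left(\frac{1}{1-r}\right).
\end{align}
Our proof follows the two implications
\begin{align}\label{eq:outline}
R(\theta)=0
\quad\Longrightarrow\quad
P_T(\cL_\theta>0)\leq r
\quad\Longrightarrow\quad
\text{$\theta$ predicts the clean labels a.s.}
\end{align}
The first does not use the structure of the noise, and the second does not involve the divergence.

This note makes two contributions.

\smallskip
\noindent
- We prove \cite[Theorem 3.1]{BE} in full, using only a supporting line of a convex function and basic properties of the integral. The complete argument is in Appendix \ref{app:proofs} and invokes none of the cited results.

\smallskip
\noindent
- The same argument gives a stronger statement, Theorem \ref{thm:main}. The noise rate may vary from sample to sample, with only its average entering $\delta$. The sample space may be any measurable space, and $f$ need not grow superlinearly.

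\section{Related Work}
The only earlier proof of the recovery theorem that we know of is the original one \cite[Appendix A.1]{BE}. After showing that the clean classifier has relaxed loss zero, it proves uniqueness in four stages. First, it obtains an optimal distribution $\widetilde Q$ from the weak compactness of $f$-divergence neighborhoods \cite{BDKPR} and the Portmanteau theorem. Second, it shows that $\widetilde Q$ has deterministic labels and computes $d\widetilde Q/dP_T$, accounting for zero entries of the transition matrix. Third, it introduces an auxiliary divergence to identify the sample marginal of $\widetilde Q$. Fourth, it repeats the divergence estimate to identify the labels. We keep the initial observation that the optimal value is zero. We replace the four stages by the pointwise inequality \eqref{eq:pointwise} and the comparison \eqref{eq:compare}.

The threshold behind the first implication in \eqref{eq:outline} is known in other settings. For empirical distributions, \cite[Appendix B]{BE} shows that no member of the neighborhood discards more than a fraction $r$ of the samples. That fact is used there to interpret $\delta$, not to prove recovery. The closest general result is in the work of Dommel and Pichler on risk measures. In the proof of \cite[Proposition 5.5]{DP} they show that the largest expectation of a random variable over the neighborhood is below its essential supremum whenever that supremum is taken with probability less than $1-r$. They assume superlinear $f$ and a variable in an Orlicz space, and they argue through quantile functions, Jensen's inequality and a rearrangement inequality. For the KL divergence the threshold appears in \cite{HuHong}. Related reductions from $f$-divergence neighborhoods to ordinary probabilities are given in \cite{JiangGuan} for chance constraints and in \cite{HNSS} for the $0$--$1$ loss.

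The second implication in \eqref{eq:outline} is the classical principle that, when the correct label is the most likely one, the clean classifier minimizes disagreement with the noisy labels \cite{AL,Menon}. Subtracting an affine function from $f$ is also a standard device \cite{LV}, although the tangent is usually taken at $1$ and we take it at $1/(1-r)$. What we add is the reduction of the recovery theorem to \eqref{eq:outline}, together with a direct proof of the first implication for any measurable $[0,\infty]$-valued loss.

\section{Theoretical Results}
We first express the relaxed problem in terms of sample weights. We then state the recovery theorem and describe the mechanism of its proof.

\subsection{Background on $f$-Divergence Neighborhoods}
Let $f:[0,\infty)\to\mathbb{R}$ be convex and continuous, with $f(1)=0$. As in \cite{BE}, for probability measures $Q$ and $P$ we set $D_f(Q\|P)\coloneqq E_P[f(dQ/dP)]$ if $Q\ll P$, and $D_f(Q\|P)\coloneqq\infty$ otherwise. The expectation is well defined because $f$ lies above an affine function. Call a measurable $[0,\infty)$-valued function $w$ a \emph{feasible weight} if
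\begin{align}\label{eq:feasible}
E_{P_T}[w]=1\quad\text{and}\quad E_{P_T}[f(w)]\leq\delta\,.
\end{align}
The feasible weights are the densities of the distributions $Q$ allowed in \eqref{eq:R}. Hence, with the usual convention $0\cdot\infty=0$,
\begin{align}\label{eq:R_weights}
R(\theta)=\inf_{w\text{ feasible}}E_{P_T}[w\cL_\theta]\,.
\end{align}

\subsection{Exact Recovery of the Clean Labels}
Let $P_\cX$ be a probability measure on a measurable space $\cX$, let $\cY$ be a finite label set, and let the measurable map $h_*:\cX\to\cY$ give the clean labels. A sample $x$ with clean label $y$ receives the label $\tilde y$ with probability $T^x_{y,\tilde y}$, where the stochastic matrix $T^x$ is measurable in $x$. The noisy distribution on $\cX\times\cY$ and its average noise rate are
\begin{align}
P_T&\coloneqq\sum_{\tilde y\in\cY}T^x_{h_*(x),\tilde y}\,\delta_{\tilde y}(dy)\,P_\cX(dx)\,,\label{eq:PT}\\
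r&\coloneqq P_T(y\neq h_*(x))=1-\int T^x_{h_*(x),h_*(x)}\,P_\cX(dx)\,.\label{eq:r}
\end{align}
We write $\mathcal{P}(\cY)$ for the probability vectors on $\cY$ and regard $\cY$ as the subset of one-hot vectors. The proof of the following theorem is in Appendix \ref{app:proofs}.

\begin{theorem}\label{thm:main}
With $P_T$ and $r$ as in \eqref{eq:PT}--\eqref{eq:r}, assume that:
\begin{enumerate}
\item $r\in(0,1)$, and $T^x_{h_*(x),y}<T^x_{h_*(x),h_*(x)}$ for all $x\in\cX$ and all $y\neq h_*(x)$.
\item The classifiers $h_\theta:\cX\to\mathcal{P}(\cY)$, $\theta\in\Theta$, include the clean one: $h_{\theta_*}=h_*$ for some $\theta_*\in\Theta$.
\item The loss $L:\mathcal{P}(\cY)\times\cY\to[0,\infty]$ vanishes at $(p,y)$ exactly when $p=y$, and $\cL_\theta(x,y)\coloneqq L(h_\theta(x),y)$ is measurable for each $\theta$.
\item $f:(0,\infty)\to\mathbb{R}$ is strictly convex, $f(1)=0$, and $f(0)\coloneqq\lim_{t\to0^+}f(t)$ is finite.
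\end{enumerate}
Let $R$ and $\delta$ be given by \eqref{eq:R}. Then $\min_{\theta\in\Theta}R(\theta)=0$, and $\theta$ is a minimizer if and only if $h_\theta=h_*$ holds $P_\cX$-almost surely.
\end{theorem}

\begin{remark}
Theorem 3.1 of \cite{BE} is the ``only if'' assertion, with the same conditions on $h_\theta$, $L$ and $f$, in the following special case.
\begin{enumerate}
\item[(a)] For a constant $r\in(0,1)$, one has $T^x_{h_*(x),y}<T^x_{h_*(x),h_*(x)}=1-r$ for all $x$ and all $y\neq h_*(x)$.
\item[(b)] $\cX$ is a complete separable metric space with its Borel sigma algebra, and each $\cL_\theta$ is lower semicontinuous.
\item[(c)] The Legendre transform $f^*$ is finite on $\mathbb{R}$.
\end{enumerate}
By \eqref{eq:r}, condition (a) gives item 1 with the same $r$, and so with the same $\delta$. Condition (b) gives the measurability in item 3. Condition (c) is not needed. Thus Theorem \ref{thm:main} contains the original theorem.
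\end{remark}

\subsection{Interpretation of the Tangent Line}
The radius $\delta$ is the cost of one particular reweighting: give every mislabeled pair weight $0$ and every correctly labeled pair weight $c=1/(1-r)$. Let $g$ be the gap between $f$ and a supporting line at $c$. For example, $g(t)=t\log(t/c)-t+c$ in the KL case. In terms of $g$, the divergence constraint reads
\begin{align*}
E_{P_T}[g(w)]\leq r\,g(0)\,.
\end{align*}
Discarding a unit of mass now costs $g(0)>0$, and since $g\geq0$, this cost cannot be offset elsewhere. So the budget allows at most mass $r$ to be discarded. By continuity, making a weight very small costs almost as much as making it zero. This is why the proof can work directly with the infimum in \eqref{eq:R}, without first producing an optimizer.

\subsection{Interpretation of the Average Noise Rate}
Under a constant noise rate, the reweighting just described turns $P_T$ into the clean distribution $P_*\coloneqq\delta_{h_*(x)}(dy)P_\cX(dx)$, and the proof in \cite{BE} amounts to showing that $\widetilde Q=P_*$. When the noise rate is not almost surely constant, $P_*$ need not belong to the neighborhood at all. In the KL case, Jensen's inequality then gives
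\begin{align*}
\mathrm{KL}(P_*\|P_T)=-\int\log T^x_{h_*(x),h_*(x)}\,P_\cX(dx)>-\log(1-r)=\delta\,.
\end{align*}
Theorem \ref{thm:main} shows that the clean classifier is recovered even when the clean distribution is infeasible.

\section{Conclusion}
We derived exact label recovery under $f$-divergence relaxation from a supporting line, a pointwise inequality, and the fact that the clean label is the most likely one. The proof needs no topology and covers sample-dependent noise rates. Like the original theorem, the result concerns the population problem, assumes that the clean classifier belongs to the model class, and requires $\delta$ to be matched to the (average) noise rate. It does not give a finite-sample guarantee.

\begin{thebibliography}{99}

\bibitem{AL}
D.~Angluin and P.~Laird.
Learning from noisy examples.
\emph{Machine Learning}, 2:343--370, 1988.

\bibitem{BDKPR}
J.~Birrell, P.~Dupuis, M.~A. Katsoulakis, Y.~Pantazis, and L.~Rey-Bellet.
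$(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics.
\emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem{BE}
J.~Birrell and R.~Ebrahimi.
Learning to forget with information divergence reweighted objectives for noisy labels.
arXiv:2508.06622, 2025.

\bibitem{Chen}
L.~L. Chen, B.~Chern, E.~Eckstrand, A.~Mahapatra, and J.~O. Royset.
Mitigating the impact of labeling errors on training via Rockafellian relaxation.
arXiv:2405.20531, 2024.

\bibitem{DP}
P.~Dommel and A.~Pichler.
Convex risk measures based on divergence.
arXiv:2003.07648, 2020.

\bibitem{HNSS}
W.~Hu, G.~Niu, I.~Sato, and M.~Sugiyama.
Does distributionally robust supervised learning give robust classifiers?
In \emph{International Conference on Machine Learning}, 2018.

\bibitem{HuHong}
Z.~Hu and L.~J. Hong.
Kullback--Leibler divergence constrained distributionally robust optimization.
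\emph{Optimization Online}, 2012.

\bibitem{JiangXie}
N.~Jiang and W.~Xie.
Distributionally favorable optimization: A framework for data-driven decision-making with endogenous outliers.
\emph{SIAM Journal on Optimization}, 34, 2024.

\bibitem{JiangGuan}
R.~Jiang and Y.~Guan.
Data-driven chance constrained stochastic program.
\emph{Mathematical Programming}, 158:291--327, 2016.

\bibitem{LV}
F.~Liese and I.~Vajda.
On divergences and informations in statistics and information theory.
\emph{IEEE Transactions on Information Theory}, 52:4394--4412, 2006.

\bibitem{Menon}
A.~K. Menon, B.~van Rooyen, and N.~Natarajan.
Learning from binary labels with instance-dependent corruption.
arXiv:1605.00751, 2016.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}
We show first that the clean classifier is optimal and then that it is the only optimal classifier. Throughout, $E$ denotes expectation under $P_T$, and $c\coloneqq1/(1-r)$. By item 3, the set $\{(x,y):h_\theta(x)=y\}$ equals $\{\cL_\theta=0\}$, and so it is measurable.

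\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Optimality.}
The weight $w_*\coloneqq c\,1_{y=h_*(x)}$ equals $0$ with probability $r$ and $c$ with probability $1-r$. Hence $E[w_*]=1$ and $E[f(w_*)]=\delta$, so $w_*$ is feasible. If $h_\theta=h_*$ a.s., as is the case for $\theta_*$, then $w_*\cL_\theta=0$ a.s., and so $R(\theta)=0$. Since $R\geq0$, the minimizers of $R$ are exactly its zeros.

\smallskip
\emph{Uniqueness.}
Let $m$ be the slope of a supporting line of $f$ at $c$, and set
\begin{align*}
g(t)\coloneqq f(t)-f(c)-m(t-c)\,,\qquad t\geq0\,.
\end{align*}
Then $g$ is continuous and nonnegative, with $g(c)=0$. By strict convexity, it is positive and decreasing on $[0,c)$. Let $w$ be any feasible weight. Since $f-g$ is affine and $E[w]=E[w_*]$, the constraint $E[f(w)]\leq\delta=E[f(w_*)]$ becomes
\begin{align}\label{eq:budget}
E[g(w)]\leq E[g(w_*)]=r\,g(0)\,.
\end{align}
For $0<\epsilon<c$ we have the pointwise inequality
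\begin{align}\label{eq:pointwise}
1_{\cL_\theta>\epsilon}\leq\frac{g(w)}{g(\epsilon)}+\frac{w\cL_\theta}{\epsilon^2}\,.
\end{align}
Indeed, both terms on the right are nonnegative. Where $\cL_\theta>\epsilon$, the first is at least $1$ if $w\leq\epsilon$, and the second is at least $1$ if $w>\epsilon$. Take expectations in \eqref{eq:pointwise}, apply \eqref{eq:budget}, and take the infimum over feasible $w$. By \eqref{eq:R_weights}, this gives
\begin{align}\label{eq:tail}
P_T(\cL_\theta>\epsilon)\leq r\,\frac{g(0)}{g(\epsilon)}+\frac{R(\theta)}{\epsilon^2}\,.
\end{align}

Now let $\theta$ be a minimizer, so that $R(\theta)=0$. Letting $\epsilon\to0^+$ in \eqref{eq:tail} yields $P_T(\cL_\theta>0)\leq r$, that is,
\begin{align}\label{eq:compare}
\int\sum_{y\in\cY}T^x_{h_*(x),y}\,1_{h_\theta(x)=y}\,P_\cX(dx)
=P_T(\cL_\theta=0)\geq1-r
=\int T^x_{h_*(x),h_*(x)}\,P_\cX(dx)\,.
\end{align}
Where $h_\theta(x)=h_*(x)$, the two integrands are equal. Where $h_\theta(x)\neq h_*(x)$, the left integrand is either $0$ or a single entry $T^x_{h_*(x),y}$ with $y\neq h_*(x)$. In both cases it is strictly smaller than the right integrand, which by item 1 is the unique largest entry of a probability vector. Therefore \eqref{eq:compare} forces $P_\cX(h_\theta\neq h_*)=0$.
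\end{proof}

\end{document}
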